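# Linear stochastic fluid networks under Markov modulation: the complexity of rare-event estimation under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markov-modulated linear stochastic fluid network with a fixed number $d\ge 2$ of background states, exponential job sizes and bounded rates, in which the arrival rates are then scaled by $n$. We study the time needed to estimate the probability that the storage vector exceeds a given level at a fixed epoch, the number of nodes being part of the input. Let $m$ be $n$ divided by the relative precision and by the smallest positive threshold (capped at one). We give a deterministic algorithm that attains this precision, up to an additive error exponentially small in $n$, in time polynomial in the input length multiplied by
$$\exp\exp\Big((1+o(1))\sqrt{2\log d\,\log m}\Big).$$
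Under the randomized exponential time hypothesis this is optimal: no randomized algorithm can replace $1+o(1)$ by a constant below $1$, even for acyclic networks with slow modulation. Under the same hypothesis, the lower bound with constant $1/4$ holds for overflow of a single node of the network. In particular, the hypothesis excludes every simulation scheme whose work is polynomial in both $n$ and the size of the network.

## 1. Introduction

In a *linear stochastic fluid network* [13], jobs arrive according to a Poisson process and add fluid to $L$ nodes. Each node drains at a rate proportional to its content, and fixed fractions of its output are passed on to other nodes. In the *Markov-modulated* version [12] the parameters depend on the state of an autonomous $d$-state Markov chain, the *background process*.

Boxma, Cahen, Koops and Mandjes [4], building on [3], multiply the arrival rates by $n$ and consider the probability $p_n(\boldsymbol a)$ that the storage vector exceeds $n\boldsymbol a$ at a given time. They estimate it by importance sampling. Without modulation their scheme needs a number of runs polynomial in $n$. With modulation they obtain the bound $e^{o(n)}$, although their single-node experiments show roughly linear growth. This leaves open how expensive modulation really is, and what a better scheme could achieve.

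In this paper we answer this question for all algorithms at once, in the setting where the network is part of the input. We fix $d\ge2$, the time horizon and a bound on the rates, and we take exponential job sizes. Let $\varepsilon$ be the relative precision, let $a_\star$ be the minimum of $1$ and the positive entries of $\boldsymbol a$, and put
$$m:=\frac{n}{\varepsilon a_\star},\qquad \Phi(m):=\sqrt{2\log d\,\log m}.$$
An additive error exponentially small in $n$ is allowed, as specified in Section 2.1. Up to factors polynomial in the input length, our results are the following.

- A deterministic algorithm estimates $p_n(\boldsymbol a)$ in time $\exp(e^{(1+o(1))\Phi(m)})$. The background process may be slow, or sped up by any factor up to $n$ (Theorem 1).
- Under the randomized exponential time hypothesis (rETH), no randomized algorithm does so in time $\exp(e^{\gamma\Phi(m)})$ with $\gamma<1$. This already holds for acyclic networks in the slow regime of [4] (Theorem 2).
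- Under rETH, time $\exp(e^{\Phi(n)/4})$ does not suffice even when the event concerns only one node (Theorem 3).

The resulting cost grows faster than every quasi-polynomial in $m$, but more slowly than $\exp(m^c)$ for every $c>0$. The lower bounds concern the worst case over networks, and make no claim about one fixed network as $n\to\infty$.

The closest earlier results keep the model fixed. Besides [4], they include the exact asymptotics of [2] for a modulated infinite-server queue, and the polynomial bounds of [1] for Jackson networks, whose degree depends on the network. We are not aware of an earlier lower bound for the present model that applies to all algorithms.

Our proofs use ideas from several areas. The network depends on the background path only through its iterated integrals, or *signature* [5]. Describing a path by truncated signatures on a partition is studied in [7]; we use all dyadic partitions simultaneously. Merging nearby states is the usual device of approximation schemes [9]. The lower bound uses the probabilistically checkable proofs of Moshkovitz and Raz [14] and a pigeonhole argument of Dudík and Schulman [6]. Embedding a signed linear system in a stochastic one goes back to Turakainen [17]. Using random keys to make each extra nonzero coordinate improbable is inspired by Hirahara [8].

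This paper is organized as follows. Section 2 describes the model, and Section 3 presents the algorithm. Section 4 shows how a background path with few jumps can encode a long binary vector, and Section 5 derives the lower bounds from this. Section 6 contains concluding remarks. Two auxiliary results are proved in the appendices.

## 2. Model and signature representation

### 2.1. Preliminaries

Fix $d\ge2$ and $\kappa\ge2$, and scale time so that the horizon is $1$. Constants $C$ may depend on $d$ and $\kappa$, and may change from line to line. Storage vectors are row vectors, $|\cdot|$ is the $\ell^1$-norm, and $\|\cdot\|$ is the maximal absolute row sum of a matrix.

The background process $J$ starts in $j_0$ and has transition rates $q_{ij}\le\kappa n$. While it is in state $j$, the network evolves as follows.

- Jobs arrive at rate $n\lambda_j$, with $\lambda_j\le\kappa$. Such a job has *type* $j$. It has a standard exponential size $B$ and adds $B\boldsymbol b_j$ to the storage vector, where $\boldsymbol b_j\ge\boldsymbol 0$ and $|\boldsymbol b_j|\le\kappa$.
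- Between arrivals the storage vector obeys $\boldsymbol y'=-\boldsymbol yR_j$. The $L\times L$ matrix $R_j$ has non-positive off-diagonal entries, non-negative row sums, and diagonal entries in $[0,\kappa]$.

The network starts empty. With $U_k$ the arrival epochs and $B_k$ the job sizes, the storage vector at time $1$ is
$$\boldsymbol Y=\sum_kB_k\,\boldsymbol b_{J(U_k)}P_J(U_k,1),$$
where $P_J(u,1)$ is the substochastic matrix that transports fluid from time $u$ to time $1$. We write $Z:=\sum_kB_k$ and $p_n(\boldsymbol a):=\mathbb P(\boldsymbol Y\ge n\boldsymbol a)$, the inequality being componentwise.

An *instance* consists of the above data, with $n\ge2$, $\boldsymbol a\ge\boldsymbol 0$ and $\varepsilon\in(0,\frac12]$. All data are rational, and $\mathsf s$ is their total bit length. An estimate $\hat p$ is *valid* if
$$|\hat p-p_n(\boldsymbol a)|\le\varepsilon\,p_n(\boldsymbol a)+e^{-\kappa n}.$$
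The additive term is negligible when the decay rate of $p_n(\boldsymbol a)$ is below $\kappa$. A randomized algorithm must return a valid estimate with probability at least $2/3$.

### 2.2. Signatures

A *path* $f$ is a finite succession of *pieces*, the $i$-th of which stays in a state $j_i$ for a time $\tau_i$. Its signature is the formal series
$$S(f):=\exp(\tau_1e_{j_1})\exp(\tau_2e_{j_2})\cdots$$
in non-commuting letters $e_1,\dots,e_d$. Concatenating paths multiplies their signatures. The coefficient of the word $w=w_1\cdots w_k$ is
$$S_w(f)=\int_{u_1<\dots<u_k}\prod_{i=1}^k1\{f(u_i)=w_i\}\,\mathrm du .$$
If $f$ has duration $\tau$, the coefficients of degree $k$ sum to $\tau^k/k!$. Substituting $-R_j$ for $e_j$ in $S(f)$ gives the transport matrix along $f$.

A *test form* of degree at most $K$ assigns a number $F_w\in[-1,1]$ to each word, with $F_w=0$ unless $w$ has length between $2$ and $K$. For a path $f$ on $[0,1]$ we put
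$$F(f):=\sum_wF_wS_w(f),\qquad F(f,u):=\sum_vF_{f(u)v}\,S_v(f|_{[u,1]}).$$
On each piece of $f$, the function $F(f,\cdot)$ is a polynomial of degree less than $K$. The integral formula also gives
$$\int_0^1F(f,u)\,\mathrm du=F(f),\qquad|F(f,u)|\le2,\qquad|F(f)-F(f')|\le4\,\mathrm{Leb}\{f\ne f'\}.\tag{1}$$

## 3. Upper bound

A *scenario* consists of a path of duration $\tau\le1$ and finitely many jobs, each with an epoch, a type and a size. Its *mass* $z$ is the total job size. It acts on the storage vector by a map $\boldsymbol y\mapsto\boldsymbol yP+\boldsymbol x$, and we call $(P,\boldsymbol x)$ its *effect*. Two effects with the same duration $\tau$ and mass $z$ are *$\delta$-close* if
$$\|P-P'\|\le\delta\tau,\qquad|\boldsymbol x-\boldsymbol x'|\le\delta z.$$

### 3.1. The number of distinguishable scenarios

We first bound, independently of $L$, the number of effects that are pairwise not $\delta$-close.

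Rescale the duration to $1$, and the mass to $1$ unless it is zero. For a dyadic interval $I$, let $S_I$ be the signature of the path on $I$. Let
$$T_I^j:=\sum_kB_k\,S(f|_{[U_k,\sup I]}),$$
where the sum runs over the type-$j$ jobs in $I$. If $I$ has halves $I_1,I_2$, then
$$S_I=S_{I_1}S_{I_2},\qquad T^j_I=T^j_{I_1}S_{I_2}+T^j_{I_2}.\tag{2}$$

Put $\rho:=2\kappa$, and define the submultiplicative norms
$$\|S\|_g:=\sum_w(\rho2^g)^{\mathrm{length}(w)}|S_w|.$$
If $I$ has length at most $2^{-g}$, both $\|S_I\|_g$ and $\sum_j\|T_I^j\|_g$ are at most $e^\rho$. For two scenarios, set
$$\Delta_g:=\sum_{I\text{ of length }2^{-g}}\Big(\|S_I-S'_I\|_g+\sum_j\|T^j_I-T'^j_I\|_g\Big)\le4e^\rho2^g .$$
We have $\|R_j\|\le\rho$, and all signatures have constant term $1$. Hence the two effects are $\delta$-close as soon as $\Delta_0\le\delta/\kappa$.

Fix a large integer $G$, and put $k_g:=\lceil(G-g)/\log_2d\rceil$. The *record* of a scenario lists, for $g=1,\dots,G$ and each $I$ of length $2^{-g}$, the coefficients of $S_I$ and $T^j_I$ of degree less than $k_g$. They lie in $[0,1]$, and we round them down to multiples of $2^{-3G^2}$. Each $g$ contributes at most $(d+1)2^gd^{k_g}\le C2^G$ numbers, so there are at most $\exp(CG^32^G)$ records.

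Suppose that two scenarios have the same record, and measure their differences on intervals of length $2^{-g}$ in the norm $\|\cdot\|_{g-1}$. The recorded coefficients contribute at most
$$C2^G(\rho2^G)^G2^{-3G^2}\le2^{-G^2}.$$
The others have degree at least $k_g$, so they contribute at most $2^{-k_g}\Delta_g$. By (2),
$$\Delta_{g-1}\le2e^\rho\big(2^{-k_g}\Delta_g+2^{-G^2}\big).$$
Since $\sum_gk_g\ge G(G-1)/(2\log_2d)$, iteration gives
$$\log_2\Delta_0\le CG-\frac{G^2}{2\log_2d}.$$
It therefore suffices to take $G=\sqrt{2\log_2d\,\log_2(1/\delta)}+O(1)$, for which $2^G\le Ce^{\Phi(1/\delta)}$. This leads to the following result.

**Proposition 1.** *Let $0<\delta\le\frac12$. A family of effects of common duration and mass, no two of which are $\delta$-close, has at most*
$$\mathscr N(\delta):=\exp\big(C\log^{3/2}(1/\delta)\,e^{\Phi(1/\delta)}\big)$$
*members.*

### 3.2. The algorithm

Let $\mathscr G$ be the event that $Z$, the number of arrivals and the number of jumps of $J$ are all at most $W:=Cn$. By Chernoff's bound we can choose $C$ so that $\mathbb P(\mathscr G^c)\le e^{-\kappa n}/4$. With sufficiently large constants, put
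$$r:=\lceil3\log_2m\rceil+C,\qquad\delta:=\frac1{Cm\log^2m},\qquad\vartheta:=\frac{\varepsilon}{2W}.$$

We first discretize, using cells of length $2^{-r}$. In each cell we route according to the background state at its left endpoint. Each job keeps its type, is moved to the right endpoint of its cell, and has its size rounded down to a multiple of $2^{-r}$. By Duhamel's formula, changing the path on a set of measure $\tau$ changes a transport matrix by at most $4\kappa\tau$. So on $\mathscr G$ the discretization changes $\boldsymbol Y$ by at most $CW^22^{-r}$.

The effect of one cell is determined by its initial state and the rounded masses of the $d$ types. There are polynomially many (in $m$) possibilities of mass at most $W$. To each we attach a $d\times d$ weight matrix. Its $(i,i')$ entry is the probability of seeing this possibility and ending the cell in $i'$, when starting in $i$.

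The algorithm runs in stages $k=0,\dots,r$. In stage $k$ it builds, for each mass $z\le W$, a weighted list of effects of duration $2^{k-r}$.

- The candidates in stage $0$ are the effects of one cell.
- The candidates in stage $k\ge1$ are all concatenations $(P_1P_2,\boldsymbol x_1P_2+\boldsymbol x_2)$ of two entries from stage $k-1$ with total mass at most $W$. Their weight matrices are multiplied.
- Candidates are processed one by one. A candidate that is $\delta$-close to an entry of its list is replaced by that entry, which receives its weight. Otherwise it becomes a new entry.

The output $\hat p$ is the total weight, from initial state $j_0$, of the final entries with $x_\ell\ge na_\ell$ for all $\ell$ with $a_\ell>0$.

Finite precision causes no difficulty. Uniformization yields the initial weights to polynomially many bits in polynomial time, which changes $\hat p$ by at most $e^{-\kappa n}/4$. Later weights are computed exactly and have polynomial length. Rounding errors in the effects grow by a factor polynomial in $m$ over the $r$ stages. So $O(\log(mL))$ bits per number ensure that replacements are $\delta$-close, that distinct entries are not $\delta/2$-close, and that the final rounding error is absorbed in (3) below.

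### 3.3. Efficiency properties of the algorithm

Every entry is the effect of an actual scenario, so each list has at most $\mathscr N(\delta/2)$ entries. The running time is thus at most $(\mathsf sm)^C\mathscr N(\delta/2)^3$. Note that $\Phi(2/\delta)=\Phi(m)+O(1)$.

To bound the error, apply the replacements recursively to the random discretized scenario. By the Markov property, the final weights give the law of the resulting vector $\hat{\boldsymbol Y}$ on the event that the rounded mass is at most $W$.

After stage $k$, on an interval of duration $\tau$ and mass $z$, the error in $P$ is at most $(k+1)\delta\tau$ and the error in $\boldsymbol x$ is at most $\kappa(k+1)^2\delta z$. This follows by induction, because all matrices are substochastic and $|\boldsymbol x|\le\kappa z$. Our choice of $r$ and $\delta$ therefore gives
$$|\hat{\boldsymbol Y}-\boldsymbol Y|\le\tfrac12\vartheta na_\star\qquad\text{on }\mathscr G.\tag{3}$$
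Consequently,
$$\mathbb P\big(\boldsymbol Y\ge(1+\vartheta)n\boldsymbol a\big)-\tfrac12e^{-\kappa n}\le\hat p\le\mathbb P\big((1+\vartheta)\boldsymbol Y\ge n\boldsymbol a,\ Z\le W\big)+\tfrac12e^{-\kappa n}.$$

The vector $\boldsymbol Y$ is linear in the job sizes. Multiplying all sizes by $1+\vartheta$ gives a law with likelihood ratio at most $e^{\vartheta Z/(1+\vartheta)}$. The probability on the right is therefore at most $e^{\vartheta W}p_n(\boldsymbol a)$. Dividing all sizes by $1+\vartheta$ gives a likelihood ratio of at least $e^{-\vartheta Z}$. The probability on the left is therefore at least $e^{-\vartheta W}p_n(\boldsymbol a)-\mathbb P(\mathscr G^c)$. As $\vartheta W=\varepsilon/2$, we have established the following result.

**Theorem 1.** *Fix $d\ge2$ and $\kappa\ge2$. For every instance as in Section 2.1, the above deterministic algorithm returns a valid estimate in time*
$$\mathsf s^C\exp\big(C\log^{3/2}(m)\,e^{\Phi(m)}\big)=\mathsf s^C\exp\big(e^{(1+o(1))\Phi(m)}\big).$$

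**Remark 1.** Without modulation ($d=1$) there is one word of each degree, and only $O(\log m)$ degrees matter. The same algorithm then takes time $\mathsf s^C\exp(C\log^2m)$.

## 4. Encoding a binary vector in the background path

We now construct a path from which test forms can read off a prescribed vector $\boldsymbol x\in\{0,1\}^H$. Two features matter later. The amplitude of the signal must match Proposition 1, and a vector made of few blocks must need correspondingly few jumps.

Fix $\eta>0$, on which constants may now depend. Write $\nu:=\log H$, and let $H$ be large.

### 4.1. Preliminaries

The background process cannot run backwards, so signatures cannot be inverted by paths. We use the following substitute, which is proved in Appendix A. For each $K\ge2$ there are words $W_1,W_2$ in two symbols, of equal length, such that
$$x\,W_1(x,y)=y\,W_2(x,y)\quad\text{up to terms of degree above }K\tag{4}$$
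for all series $x,y$ with constant term $1$. Moreover, if $\Lambda/2$ denotes the length of either side, then $\log\Lambda=O(\log^2K)$.

Let $X$ be homogeneous of degree $k$, where $1\le k\le K$. A pair of paths $(f,g)$ *represents $X$ with $\pi$ pieces* if each path has duration at most $1$ and at most $\pi$ pieces, and
$$S(f)-S(g)=X+\text{terms of higher degree}.$$
A unit piece in state $j$ and the empty path represent $e_j$. Two empty paths represent $0$.

*Sum rule.* Suppose $X_1,\dots,X_u$ have degree $k$ and are represented with $\pi_1,\dots,\pi_u$ pieces. Then $u^{-k}\sum_iX_i$ is represented with $\sum_i\pi_i$ pieces. To see this, concatenate the pairs and compress time by a factor $u$.

*Bracket rule.* Suppose $(f,g)$ represents $X$ of degree $k$ with $\pi$ pieces, and $(f',g')$ represents $X'$ of degree $k'$ with $\pi'$ pieces, where $k+k'\le K$. Then $\Lambda^{-k-k'}[X',X]$ is represented with $\Lambda(\pi+\pi')/2$ pieces.

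To see this, identify paths with their signatures and apply (4) with $x=f'g$ and $y=g'g$. We have $x^{-1}y=1-x^{-1}(f'-g')g$. Hence, up to terms of degree above $K$,
$$\begin{aligned}f'fW_1-g'fW_2&=f'(f-g)W_1-g'(f-g)W_2\\&=\big((f'-g')(f-g)-f'(f-g)x^{-1}(f'-g')g\big)W_2 .\end{aligned}$$
This equals $X'X-XX'$ plus terms of higher degree. Both paths on the left have duration at most $\Lambda$, and compressing time by $\Lambda$ proves the rule.

### 4.2. Construction

The iterated brackets of $k_0$ letters span a space of dimension asymptotic to $d^{k_0}/k_0$, by Witt's formula [16]. We can therefore fix an even $k_0$ and linearly independent brackets $z_1,\dots,z_\beta,z_\dagger,z_*$ of the form $[e_{j_1},[e_{j_2},\dots,e_{j_{k_0}}]]$, with $\beta\ge2$ and
$$\frac{k_0}{\log\beta}<\frac{1+\eta}{\log d}.\tag{5}$$

Let $h:=\lceil\log_\beta H\rceil$. Index the coordinates of $\boldsymbol x$ by words $v\in\{1,\dots,\beta\}^h$ in lexicographic order, padding with zeros. Starting from $h_0:=0$, put
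$$t_i:=\min\big\{h-h_{i-1},\ 1+\lfloor h_{i-1}/\log^3h\rfloor\big\},\qquad h_i:=h_{i-1}+t_i,$$
and let $r$ now denote the first index with $h_r=h$. Then
$$r=O(\log^4h),\qquad\sum_it_i^2=O(h^2/\log^3h).$$
Put $k_i:=k_0(h_i+i+1)$ and $K:=k_r$. Thus $K=O(\nu)$ is even, and $\log\Lambda=O(\log^2h)$.

Split $v=v^r\cdots v^1$, where the segment $v^i$ has length $t_i$. For a segment $u=u_1\cdots u_t$, and for the whole word $v$, define
$$A_u:=[z_{u_1},[z_{u_2},\dots,[z_{u_t},z_\dagger]]],\qquad X_v:=[A_{v^r},[A_{v^{r-1}},\dots,[A_{v^1},z_*]]].$$

Choose rational linear forms on degree $k_0$ that are dual to the $\beta+2$ brackets $z$. Their tensor products extract the coefficients of monomials in the $z$'s. Let $\operatorname{coef}_v$ be the one that extracts the coefficient of
$$z_{v^r}z_\dagger\cdots z_{v^1}z_\dagger z_*,\qquad\text{where }z_u:=z_{u_1}\cdots z_{u_t}.$$
Its values on words of length $K$ are bounded by $C^K$.

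When the outer brackets of $X_{v}$ are expanded, the only product ending in $z_*$ is $A_{v^r}\cdots A_{v^1}z_*$. Likewise, the only monomial of $A_u$ ending in $z_\dagger$ is $z_uz_\dagger$. It follows that
$$\operatorname{coef}_{v'}(X_v)=1\{v=v'\}.\tag{6}$$

We now represent a multiple of $\sum_vx_vX_v$. By the bracket rule, $\sigma_0z_*$ is represented with $\Lambda^{k_0}$ pieces, where $\sigma_0=\Lambda^{-O(1)}$. For $u$ of length $t$, the element $\gamma_tA_u$ is represented with $\Lambda^{k_0+t}$ pieces, where $\gamma_t=\Lambda^{-O(t^2)}$ depends on $t$ only.

Consider the tree whose vertices at height $i$ are the prefixes $v^r\cdots v^{i+1}$. Call a vertex *active* if some leaf $v$ below it has $x_v=1$. Inactive vertices carry the empty pair, and active leaves carry the pair for $\sigma_0z_*$.

At an active vertex of height $i\ge1$, take each active child, reached by a segment $u$, and bracket $\gamma_{t_i}A_u$ with the element of that child. Then apply the sum rule to all $\beta^{t_i}$ children, the inactive ones contributing $0$. The pair at the root represents $\sigma_r\sum_vx_vX_v$, where
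$$\sigma_i=\sigma_{i-1}\,\gamma_{t_i}\,(\Lambda\beta^{t_i})^{-k_i}.$$
These factors do not depend on $\boldsymbol x$.

### 4.3. Amplitude and number of jumps

Since $\sum_it_ih_i=\frac12(h^2+\sum_it_i^2)$, we find
$$\begin{aligned}\log\frac1{\sigma_r}&=\log\beta\sum_it_ik_i+O\Big(\log\Lambda\sum_i(t_i^2+k_i)\Big)\\&=\tfrac12k_0h^2\log\beta+o(h^2)=\frac{k_0\nu^2}{2\log\beta}+o(\nu^2).\end{aligned}\tag{7}$$

Suppose that the support of $\boldsymbol x$ is covered by $s\ge1$ intervals of $\xi\ge1$ consecutive indices. Let $n_i$ be the number of active vertices at height $i$, and let $\Pi_i$ be the total number of pieces they use. The two rules give
$$\Pi_0\le n_0\Lambda^{k_0},\qquad\Pi_i\le\Lambda\big(\Pi_{i-1}+n_{i-1}\Lambda^{k_0+t_i}\big).$$
By the choice of $t_i$, we have $\Lambda^{t_i}\le\Lambda\beta^{h_{i-1}/2}$.

A vertex at height $i$ lies above $\beta^{h_i}$ consecutive leaves. If $\beta^{h_i}\le\xi$, then $n_i\le3s\xi\beta^{-h_i}$. Otherwise we use $n_i\le\beta^{h-h_i}$. In both cases
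$$n_i\beta^{h_i/2}\le3s\xi+\beta H/\sqrt\xi,$$
so that $\Pi_r\le e^{C\log^6\nu}(s\xi+H/\sqrt\xi)$.

Each piece has been compressed by a total factor of at most $\beta^h$ through the sum rule, and by at most $K$ applications of the bracket rule. Its length is therefore at least $\exp(-O(\nu\log^2\nu))$.

### 4.4. From a pair to a single path

Compress the root pair by a factor $4$, and call the result $(f_1,g_1)$. Let a bar denote reversal, both of paths and of words. Define
$$f:=f_0\,f_1\,\bar g_1\,f_0,$$
where $f_0$ is a piece in state $1$ that makes the total duration equal to $1$. Up to degree $K$,
$$S(f)=S(f_0\,g_1\,\bar g_1\,f_0)+4^{-K}\sigma_r\sum_vx_vX_v .$$

The first term is the signature of a palindrome, so it is invariant under reversal. Each $X_v$ is a Lie polynomial of even degree, so $\bar X_v=-X_v$. By (6), the linear form
$$X\mapsto\tfrac12\operatorname{coef}_v(X-\bar X)$$
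takes the value $4^{-K}\sigma_rx_v$ on the degree-$K$ part of $S(f)$. Dividing by $C^K$ makes it a test form. Together with (5) and (7), this proves the following.

**Proposition 2.** *Fix $\eta>0$. For large $H$ one can compute, in time polynomial in $H$, test forms $\psi_1,\dots,\psi_H$ supported on words of length $K=O(\nu)$, and a rational $\sigma\in(0,1)$ with*
$$\log\frac1\sigma\le\frac{(1+\eta)\nu^2}{2\log d},$$
*that have the following property. If the support of $\boldsymbol x\in\{0,1\}^H$ is covered by $s\ge1$ intervals of $\xi\ge1$ indices, then some path $f$ on $[0,1]$ with $f(0)=1$ satisfies $\psi_i(f)=\sigma x_i$ for all $i$. This path has at most $e^{C\log^6\nu}(s\xi+H/\sqrt\xi)$ pieces, each of length at least $e^{-\nu^{3/2}}$.*

## 5. Lower bound

The hypothesis rETH states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $k$ variables in time $O(e^{ck})$. By the sparsification lemma [10, 11], it excludes time $\exp(N^\gamma)$ on formulas of size $N$, for every $\gamma<1$. We use only this consequence.

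Throughout this section $j_0=1$, $\lambda_j=1$, and $q_{ij}=1$ for $i\ne j$. The parameter $n$ will satisfy $\log n=\Theta(\nu^2)$. We put
$$M:=\lceil\nu^2/\sqrt{\log\nu}\rceil,$$
so that $e^{CM}=n^{o(1)}$, while $M!$ exceeds every fixed power of $n$. All estimates are for sufficiently large $\nu$.

### 5.1. Preliminaries

We first build an acyclic network that evaluates given test forms $F_1,\dots,F_D$ of degree at most $M$.

The network has output nodes $1,\dots,D$, which do not drain. It also has a transit node for each word $w_0\cdots w_k$ with $0\le k<M$, which drains at rate $1$. For $1\le k\le M$, define
$$g_\ell(w_0\cdots w_k):=2^k\sum_{E\subseteq\{1,\dots,k\},\ k\in E}(F_\ell)_{w_0w_E},$$
where $w_E$ is the subword at the positions in $E$. Then $|g_\ell|\le4^M$.

In background state $j$, the output of transit node $w$ is divided as follows.

- One half goes to node $wj$, if that node exists.
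- A fraction $(1+4^{-M}g_\ell(wj))/(4D)$ goes to output node $\ell$.
- The remainder leaves the network.

Fix a background path $f$, and follow a fluid particle that enters transit node $f(u)$ at time $u$. It moves at the points $\tau_1<\dots<\tau_{\mathcal N}$ of a unit-rate Poisson process on $(u,1]$. Given these points, it enters output $\ell$ at move $k\le\min(M,\mathcal N)$ with probability
$$\frac{2^{-k}}{2D}\Big(1+4^{-M}g_\ell\big(f(u)f(\tau_1)\cdots f(\tau_k)\big)\Big).$$

First sum this expression over all $k\le\mathcal N$, leaving aside the factor $1/(2D)$. The terms $2^{-k}$ have expected sum
$$\chi(u):=1-e^{-(1-u)/2}.$$
The terms $2^{-k}g_\ell$ add up to the sum of $(F_\ell)_{f(u)f(\tau_E)}$ over all non-empty sets $E$ of Poisson points. The expectation of that sum is $F_\ell(f,u)$.

Restricting to $k\le M$ changes these expectations by at most $\mathbb E[1+2^{\mathcal N};\,\mathcal N>M]\le n^{-3}$ in total. The fraction of the fluid that is in output $\ell$ at time $1$ is therefore
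$$\frac1{2D}\big(\chi(u)+4^{-M}F_\ell(f,u)\pm n^{-3}\big),\tag{8}$$
where $\pm y$ denotes a term of absolute value at most $y$.

### 5.2. Tail probabilities, change of measure

Let $\mathbb Q$ be obtained by exponentially twisting $Z$ by $\frac12$, as in [4]. Under $\mathbb Q$, jobs arrive at rate $2n$ and have mean size $2$, and $J$ keeps its law. Since $\mathrm d\mathbb P/\mathrm d\mathbb Q=e^{n-Z/2}$,
$$\mathbb P(Z\ge4n+y)\le e^{-n-y/2}\qquad(y\in\mathbb R).\tag{9}$$

We also need a lower bound on the probability that the input fluctuates by $O(1)$ rather than by its typical amount $\sqrt n$. Let $\mathscr V\subset L^2[0,1]$ have an orthonormal basis $\phi_1,\dots,\phi_k$ with $\sum_i\phi_i^2\le n^{1/4}$ everywhere. Appendix B shows that, for large $n$,
$$\mathbb Q\Big(\Big|\sum_iB_i\varphi(U_i)-4n\int_0^1\varphi\Big|\le\|\varphi\|_2\ \text{ for all }\varphi\in\mathscr V\Big)\ge n^{-4k}.\tag{10}$$

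Let $f$ be a path from Proposition 2, with $\pi$ pieces. With probability at least $e^{-d}n^{-2\pi}$, the process $J$ makes the same jumps as $f$, each delayed by at most $n^{-2}$. Since $\pi\le e^{\nu^{3/2}}$, it then follows from (1) that $4n|F(J)-F(f)|\le1$ for every test form $F$.

Given such a $J$, let $\mathscr V$ consist of the functions that are polynomials of degree at most $M$ between the jumps of $J$. Its dimension is at most $\pi(M+1)$. Its basis of rescaled Legendre polynomials satisfies
$$\sum_i\phi_i^2\le2(M+1)^2e^{\nu^{3/2}}\le n^{1/4}.$$
The space contains the constant $1$, and $F(J,\cdot)$ for every test form of degree at most $M$. It also contains a polynomial within $n^{-3}$ of $\chi$, and $0\le\chi<0.4$.

On the event in (10) we have $\mathrm d\mathbb P/\mathrm d\mathbb Q\ge e^{-n-1}$. Writing $\bar\chi:=\int_0^1\chi$, we obtain the following.

**Proposition 3.** *For $f$ as above, with $\mathbb P$-probability at least $\exp(-n-C\pi\nu^4)$,*
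$$|Z-4n|\le1,\qquad\Big|\sum_kB_k\chi(U_k)-4n\bar\chi\Big|\le1,\qquad\Big|\sum_kB_kF(J,U_k)-4nF(f)\Big|\le3,$$
*simultaneously for all test forms $F$ of degree at most $M$.*

### 5.3. A random system of inequalities

We use the following theorem of Moshkovitz and Raz [14]. For some $\alpha\in(0,1)$ there is a polynomial-time verifier for satisfiability with these properties on formulas of size $N$.

- It uses $\log_2N+O(\log^{1-\alpha}N)$ random bits to select seven positions of a proof whose symbols have $O(\log^{1-\alpha}N)$ bits.
- If the formula is satisfiable, some proof is always accepted.
- Otherwise every proof is accepted with probability at most $\delta_N:=\exp(-c_0\log^\alpha N)$, for a constant $c_0>0$.

Let $s\le N^{1+o(1)}$ be the number of random strings $c$. A *view* of $c$ is an accepted assignment of symbols to the positions that $c$ selects. Each $c$ has at most $\Omega=N^{o(1)}$ views. Put
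$$\xi:=\lceil N^\eta\rceil,\qquad H:=s\Omega\xi .$$
Then $\eta\log N\le\nu\le(1+\eta+o(1))\log N$ and $H/\sqrt\xi\le s\xi$.

To each string $c$ and view $\omega$ we assign $\xi$ consecutive coordinates $x_{c,\omega,0},\dots,x_{c,\omega,\xi-1}$ of $\boldsymbol x\in\mathbb R^H$. We call $x_{c,\omega,0}$ the *weight* of the view. We also draw independent fair bits $y_{c,\omega,i}$, $1\le i<\xi$, called the *keys*. The constraints are:

1. All weights are non-negative.
2. For each $c$, the weights of its views sum to at least $1$.
3. If $c$ and $c'$ select a common position, then for each symbol the views that put this symbol there have the same total weight for $c$ as for $c'$.
4. $x_{c,\omega,i}=y_{c,\omega,i}\,x_{c,\omega,0}$ for all $c$, $\omega$ and $1\le i<\xi$.

Writing each equality as two inequalities gives a system $A\boldsymbol x\ge\boldsymbol v$ with $D\le H^3$ rows and all entries in $\{0,\pm1\}$. If the formula is satisfiable, a correct proof selects one view for each $c$. For every choice of keys, this gives a solution in $\{0,1\}^H$ supported on $s$ intervals of $\xi$ indices.

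Now let the formula be unsatisfiable. Fix an $\boldsymbol x$ that satisfies constraints 1–3 within $H^{-3}$. Let $T_c$ be the set of views of $c$ with weight at least $1/(2\Omega^2)$. For each position, list the symbols that occur there in some member of $T_c$ for *every* $c$ selecting that position.

The heaviest view of $c$ has weight at least $(1-H^{-3})/\Omega$. By constraints 1 and 3, each of its symbols has total weight at least $1/(2\Omega)$ for every string selecting the corresponding position. So all its symbols are listed.

The lists at the positions of $c$ have at most $|T_c|$ members each. Draw a proof by choosing independently and uniformly from the lists. Soundness and Jensen's inequality give
$$\delta_N\ge\frac1s\sum_c|T_c|^{-7}\ge\Big(\frac1s\sum_c|T_c|\Big)^{-7}.$$

For $\omega\in T_c$ the weight exceeds $2H^{-3}$. Hence each equation in constraint 4 holds within $H^{-3}$ for at most one value of its key. We have thus shown the following.

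**Proposition 4.** *If the formula is unsatisfiable, then for each fixed $\boldsymbol x\in\mathbb R^H$ the probability over the keys that $A\boldsymbol x\ge\boldsymbol v-H^{-3}\boldsymbol 1$ is at most $2^{-(\xi-1)s\delta_N^{-1/7}}$.*

### 5.4. Joint overflow

Choose an integer $n$ with
$$\log n=\frac{(1+2\eta)\nu^2}{2\log d}+O(1).$$
Build the network of Section 5.1 for the test forms $F_\ell:=H^{-1}\sum_iA_{\ell i}\psi_i$. Add two nodes I and II, where I drains into II at rate $\frac12$ and II does not drain. A job of type $j$ and size $B$ adds $B$ to transit node $j$ and $B$ to node I. Then
$$Y^{\rm I}+Y^{\rm II}=Z,\qquad Y^{\rm II}=\sum_kB_k\chi(U_k).$$

Define a random vector $\boldsymbol X$ and a constant $\Gamma$ by
$$X_i:=\frac1{4n\sigma}\sum_kB_k\psi_i(J,U_k),\qquad\Gamma:=\frac{4^{1-M}n\sigma}H .$$
The pair $(\boldsymbol X,Z)$ does not depend on the keys. By Proposition 2 and the choice of $n$, we have $H^6\le\Gamma=o(n)$. By (8),
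$$2D\,Y^{(\ell)}=Y^{\rm II}+\Gamma\,(A\boldsymbol X)_\ell\pm Zn^{-3}.\tag{11}$$

Let $n_\circ$ be an integer within $1$ of $4n\bar\chi$. Give the transit nodes threshold $0$, and put
$$na_{\rm I}:=4n-n_\circ-5,\qquad na_{\rm II}:=n_\circ-5,\qquad2D\,na_\ell:=n_\circ+\Gamma v_\ell-5 .$$
Take $\varepsilon=\frac12$. Then $L$, $\mathsf s$ and $1/a_\star$ are all $n^{o(1)}$, so that $m=n^{1+o(1)}$. Finally, put $\Xi:=s\xi e^{\log^7\nu}\le H^{1+o(1)}$.

*Satisfiable formulas.* Apply Proposition 2 to the binary solution $\boldsymbol x$ of the system. The resulting path $f$ has at most $2e^{C\log^6\nu}s\xi$ pieces, and
$$4^{1-M}nF_\ell(f)=\Gamma(A\boldsymbol x)_\ell\ge\Gamma v_\ell .$$
On the event of Proposition 3 we have $|Z-4n|\le1$ and $|Y^{\rm II}-n_\circ|\le2$. By (8), all thresholds are then met. So for every choice of keys,
$$p_n(\boldsymbol a)\ge e^{-n-\Xi}.\tag{12}$$

*Unsatisfiable formulas.* Overflow implies $Z\ge4n-10$. If in addition $Z\le4n+H^2$, the threshold of node I forces $Y^{\rm II}\le n_\circ+5+H^2$. Then (11) gives
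$$(A\boldsymbol X)_\ell\ge v_\ell-\frac{H^2+11}\Gamma\ge v_\ell-H^{-3}\qquad\text{for all }\ell .$$
Condition on $(\boldsymbol X,Z)$, and use Proposition 4 and (9). The average of $p_n(\boldsymbol a)$ over the keys is at most
$$e^{-n+5}\,2^{-(\xi-1)s\delta_N^{-1/7}}+e^{-n-H^2/2}\le e^{-n-5\Xi}.$$
The last step holds because $\log(1/\delta_N)$ is of order $\nu^\alpha$, which dominates $\log^7\nu$. By Markov's inequality, with probability $1-o(1)$ over the keys,
$$p_n(\boldsymbol a)\le e^{-n-4\Xi}.\tag{13}$$

Since $\kappa\ge2$ and $\Xi=o(n)$, a valid estimate distinguishes (12) from (13). The reduction takes time $\exp(O(\log^2N))$, and
$$\Phi(m)=\big(\sqrt{1+2\eta}+o(1)\big)\nu\le\big((1+\eta)^2+o(1)\big)\log N .$$
An estimator running in time $\mathsf s^{O(1)}\exp(e^{\gamma\Phi(m)})$ would thus decide satisfiability in time $\exp(N^{\gamma(1+\eta)^2+o(1)})$. For $0<\gamma<1$ and small $\eta$ this contradicts rETH. We have established our main result.

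**Theorem 2.** *Assume rETH, and fix $d\ge2$, $\kappa\ge2$ and $\gamma<1$. No randomized algorithm returns a valid estimate on all instances in time*
$$\mathsf s^{O(1)}\exp\big(e^{\gamma\sqrt{2\log d\,\log m}}\big).$$
*For any fixed $\zeta>0$, this remains true for acyclic networks with $\lambda_j=1$, $q_{ij}=1$ for $i\neq j$, $\varepsilon=\frac12$, $L\le n^\zeta$ and $a_\star\ge n^{-\zeta}$.*

### 5.5. Overflow of a single node

We finally show that the order $\sqrt{\log n}$ is not due to the large number of thresholds. Take a 3-SAT formula of size $N$, and put $H:=N$ and $\eta:=1/13$. Read its literals as $x_i$ or $1-x_i$, and define
$$\Psi(\boldsymbol x):=\sum_{\text{clauses}}\ \prod_{\text{literals}}(1-\text{literal})^2 .$$
This polynomial vanishes at satisfying assignments. If there are none, rounding the coordinates at $\frac12$ shows that $\Psi\ge1/64$ on all of $\mathbb R^H$.

By the shuffle formula for iterated integrals [16], a product of at most six values $\psi_i(f)$ is a linear form in $S(f)$ with coefficients bounded by $6^{6K}$. So for a rational $\epsilon_0=\sigma^6e^{-O(\nu)}\le1$,
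$$F(f):=\epsilon_0\big(\Psi(\boldsymbol 0)-\Psi(\boldsymbol\psi(f)/\sigma)\big)$$
is a test form of degree at most $6K\le M$. Put $F^\star:=\epsilon_0\Psi(\boldsymbol 0)$ and $\epsilon_1:=8^{-M}\epsilon_0$, and choose $n$ with $\log n=13\nu^2/(2\log d)+O(1)$.

Build the network of Section 5.1 for $F$, with $D=1$. A job of type $j$ and size $B$ adds $B$ to the output node and $2\epsilon_1B$ to transit node $j$. By (8), the content of the output node is
$$Y=\sum_kB_k\big(1+\epsilon_1\varphi(U_k)\big),\qquad\varphi=\chi+4^{-M}F(J,\cdot)\pm n^{-3},\qquad|\varphi|\le1 .$$
Let its threshold $na$ be an integer in $[y^\star-6,y^\star-4]$, where
$$y^\star:=4n\big(1+\epsilon_1(\bar\chi+4^{-M}F^\star)\big).$$
All other thresholds are $0$, so $a_\star=1$.

If the formula is satisfiable, Proposition 2 with $s=1$ and $\xi=H$ gives a path with $F(f)=F^\star$. Proposition 3 then yields $p_n(\boldsymbol a)\ge e^{-n-H^2}$.

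If it is unsatisfiable, then $F(J)\le F^\star-\epsilon_0/64$ for every $J$. Moreover,
$$\log\mathbb E\big[e^{Y/2}\mid J\big]=n\int_0^1\Big(\frac2{1-\epsilon_1\varphi}-1\Big)\le n+2n\epsilon_1\int_0^1\varphi+4n\epsilon_1^2 .$$
Chernoff's bound gives
$$\log p_n(\boldsymbol a)\le-n+4-n\epsilon_1\Big(\frac{4^{-M}\epsilon_0}{32}-4\epsilon_1\Big)\le-n-H^3 .$$
The last step holds because $12(1+\eta)<13$, so that $\log(n\epsilon_0^2)$ is at least a positive multiple of $\nu^2$.

A valid estimate with $\varepsilon=\frac12$ distinguishes the two cases. As $\Phi(n)=(\sqrt{13}+o(1))\log N$ and $\sqrt{13}<4$, we obtain the following result.

**Theorem 3.** *Assume rETH, and fix $d\ge2$ and $\kappa\ge2$. No randomized algorithm returns a valid estimate in time $\mathsf s^{O(1)}\exp(e^{\Phi(n)/4})$ on all acyclic instances with $\lambda_j=1$, $q_{ij}=1$ for $i\ne j$, $\varepsilon=\frac12$, $a_\star=1$, and exactly one positive threshold.*

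## 6. Discussion and concluding remarks

Under rETH, Theorems 1 and 2 determine the worst-case cost of estimating $p_n(\boldsymbol a)$ in our model, up to a factor $1+o(1)$ in the inner exponent. They restrict every importance sampling or splitting scheme. If its set-up time and its time per run are polynomial in $n$ and the input length, then its number of runs cannot be bounded by a quasi-polynomial in these quantities. By Remark 1, this obstruction is due to the modulation. The algorithm of Section 3 serves to show that the lower bound is attained, and is not meant as a practical method.

Several questions remain open. For single-node events, Theorems 1 and 3 identify the order $\sqrt{\log n}$ but not the constant. Theorem 1 covers the fast regime proposed in [4, Section 5], whereas our lower bounds use a slow background process. It would also be interesting to determine the complexity of the probability of reaching the rare set *before* a given time, and to allow general job-size distributions.

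## Appendix A

We prove (4) by the pigeonhole method of [6]. Treat $x-1$ and $y-1$ as non-commuting variables of degree one. The words $x$ and $y$ are distinct and agree in all degrees below $1$.

Suppose that $V,V'$ are distinct words of equal length that agree in all degrees below $k$. Put $u:=8k^3$. For $E\subseteq\{1,\dots,u\}$, let $V_E$ be the concatenation of $u$ factors, with $V'$ at the positions in $E$ and $V$ elsewhere. In degrees below $2k$,
$$V_E=V^u+\sum_{i\in E}V^{i-1}(V'-V)V^{u-i}.$$
By the binomial expansion in $V-1$, the summand is, in these degrees, a polynomial in $i$ of degree less than $k$. So this part of $V_E$ depends only on the sums $\sum_{i\in E}i^j$ with $0\le j<k$.

These sums take at most $(u^k+1)^k<2^u$ combinations of values. Hence two distinct words $V_E,V_{E'}$ agree in all degrees below $2k$.

After $\lceil\log_2(K+1)\rceil$ steps we have distinct words of equal length $\exp(O(\log^2K))$ that agree up to degree $K$. Their longest common prefix is an invertible series, and cancelling it gives (4).

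## Appendix B

We prove (10). Write $\boldsymbol\phi=(\phi_1,\dots,\phi_k)^{\rm T}$, and note that $k\le n^{1/4}$. With
$$\boldsymbol V:=\sum_iB_i\boldsymbol\phi(U_i)-4n\int_0^1\boldsymbol\phi,$$
the event in (10) is $\{|\boldsymbol V|_2\le1\}$.

*Conditioning on the epochs.* Let $\Theta$ be the matrix with columns $\boldsymbol\phi(U_i)$, and let $\boldsymbol\mu:=\mathbb E_{\mathbb Q}[\boldsymbol V\mid U]$. The variance formula for Poisson sums gives
$$\mathbb E_{\mathbb Q}\|\Theta\Theta^{\rm T}-2nI\|_{\rm F}^2\le2n^{3/2},\qquad\mathbb E_{\mathbb Q}|\boldsymbol\mu|_2^2=8nk .$$
So with probability at least $\frac12$ there are at most $3n$ arrivals, $\Theta\Theta^{\rm T}\succeq nI$, and $|\boldsymbol\mu|_2^2\le32nk$. We fix such epochs and work conditionally on them.

*Centering.* Put $\boldsymbol y:=-\frac12\Theta^{\rm T}(\Theta\Theta^{\rm T})^{-1}\boldsymbol\mu$. Then $|\boldsymbol y|_2^2\le8k$ and $|y_i|\le3n^{-1/4}\le\frac12$. Let $\tilde{\mathbb Q}$ make the $B_i$ independent exponentials with means $2(1+y_i)$. Under $\tilde{\mathbb Q}$,
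$$\tilde{\mathbb E}\boldsymbol V=\boldsymbol 0,\qquad\tilde{\mathbb E}|\boldsymbol V|_1\le\sqrt{27k\,n^{5/4}}\le n^2 .$$
The relative entropy of $\tilde{\mathbb Q}$ with respect to $\mathbb Q$ is
$$\sum_i\big(y_i-\log(1+y_i)\big)\le|\boldsymbol y|_2^2\le8k .$$

*Log-concavity.* The job sizes have a log-concave joint density. By Prékopa's theorem [15], marginals of log-concave functions are log-concave. Hence
$$g(\boldsymbol z):=\mathbb Q(|\boldsymbol V-\boldsymbol z|_2\le1)$$
is log-concave.

Partition $\mathbb R^k$ into cubes of side $k^{-1/2}$. Then $g(\boldsymbol z)$ is at least the probability that $\boldsymbol V$ lies in the cube containing $\boldsymbol z$. Summing over the cubes,
$$\mathbb E_{\mathbb Q}\Big[\frac{e^{-|\boldsymbol V|_1/n^2}}{g(\boldsymbol V)}\Big]\le(4n^2\sqrt k)^k\le n^{3k}.$$

For any random variable $X$, the mean $\tilde{\mathbb E}X$ is at most the relative entropy plus $\log\mathbb E_{\mathbb Q}e^X$. Combining this with Jensen's inequality gives
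$$-\log g(\boldsymbol 0)\le\tilde{\mathbb E}\big[-\log g(\boldsymbol V)\big]\le8k+3k\log n+1 .$$
The unconditional probability in (10) is therefore at least $\frac12e^{-8k-1}n^{-3k}$, which exceeds $n^{-4k}$ for large $n$.
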